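# Active Learning of Bounded-Width Strict Partial Orders from an Arbitrary Pool and a Noisy Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

In pool-based learning of a relation, only the pairs in a given pool can be labeled, and the labels may contradict each other. We study how many labels are needed to fit a strict partial order of width at most $w$ on $n$ elements. Let OPT be the least number of disagreements between such an order and the oracle. For every pool, every fixed oracle, every $0<\varepsilon\le1$ and every $1\le K\le nw$, we find an order with at most $(1+\varepsilon)\mathrm{OPT}+K$ disagreements, with high probability, using $(n^2w^2/K)\cdot\mathrm{poly}(\log n,1/\varepsilon)$ expected queries. Thus about $nw$ queries leave an additive error of $nw$, however large or irregular the pool is. For fixed $\varepsilon$, the trade-off is optimal up to logarithmic factors when $w$ is at most a small constant times $n^{1/5}$ and $K\ge w^4$. The bounds concern queries only: the algorithm takes exponential time.

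## 1 Introduction

A pool-based active learner chooses which examples in a fixed collection are sent for labeling. When the examples are pairs and the labels describe an order, one label carries information about many others. Liang et al. (2018) built query strategies on this observation and applied them to prerequisite relations between concepts. Their experiments show substantial savings, but their upper bound on the number of queries is the size of the closure, which can be quadratic. They left noisy oracles for future work. We study the following form of their question.

**Problem.** We are given a set $V$ of $n\ge2$ elements, a pool $\mathcal D\subseteq V\times V$, and a nonempty class $\mathcal H$ of strict orders of width at most $w\le n$. An arbitrary labeling $W:\mathcal D\to\{-1,1\}$ is fixed in advance, and a query reveals one of its values. For a relation $H$, let $\mathrm{err}(H)$ count the pairs of $\mathcal D$ that lie in $H$ with label $-1$ or outside $H$ with label $1$. Put $\mathrm{OPT}=\min_{H\in\mathcal H}\mathrm{err}(H)$. Using few queries, find $H\in\mathcal H$ with
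$$\mathrm{err}(H)\le(1+\varepsilon)\,\mathrm{OPT}+K .$$

The class may consist of all orders of width at most $w$, or only of those that a family of feature-based classifiers can express.

Three difficulties arise. First, uniform sampling gives the bound $\tilde O(|\mathcal D|\,nw/K)$ for fixed $\varepsilon$, where $\tilde O$ hides powers of $\log n$. This saves nothing at $K=nw$. Second, deductive closure may be useless. If $\mathcal D\subseteq A\times B$ with $A,B$ disjoint, then every labeling is a strict order, so the order axioms deduce no label in the pool. Third, when the oracle errs, the available deductions cannot be trusted.

Earlier near-linear bounds restrict the pool or the oracle. If all pairs can be queried and the answers are correct, $\Theta(n(w+\log n))$ queries determine the order (Faigle and Turán, 1988; Daskalakis et al., 2011). For arbitrary answers, Ailon (2012) and Ailon, Begleiter and Ezra (2014) find a $(1+\varepsilon)$-optimal total order with $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ queries. They also use the complete pool, and they need no additive term.

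Restricted pools are studied in generalized sorting, where a total order is hidden, the answers are correct, and the pool contains all consecutive pairs. The bound $\tilde O(n^{3/2})$ of Huang, Kannan and Khanna (2011) was recently reduced to $O(n\log n)$ by Daliri and Mackey (2026); see also Behnezhad and Ferrante (2026) and arXiv:2612.27929. Daliri and Mackey first predict every label and then repair the predictions. We claim no novelty for near-linear prediction of a total order from correct answers.

Jiang et al. (2023) consider exact recovery of partial orders from correct answers. They obtain $\tilde O(n\cdot\mathrm{poly}(w))$ queries for random and complete bipartite pools, and $\tilde O(nw+n^{3/2})$ when every pair in the pool is comparable.

We make three contributions. First, we give a reasoning module that learns from a sample of elements where the mistakes of a hypothesis are likely to lie. Second, we use it to solve the Problem with $(n^2w^2/K)\cdot\mathrm{poly}(\log n,1/\varepsilon)$ expected queries for all $1\le K\le nw$, with no assumption on the pool or the labels (Theorem 2). Third, we prove a lower bound of $\Omega(n^2w^2/K)$ for $w^4\le K\le n^2/(120w^2)^2$, which holds even for correct answers (Theorem 3). All proofs are in the supplemental material.

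## 2 Reasoning about a Strict Order

### 2.1 Preliminary

We view a relation $R\subseteq V\times V$ as a matrix. The pair $(a,b)$ lies in *row* $a$ and *column* $b$, and $R_b=\{a:(a,b)\in R\}$. A *sample at rate $p$* of a set contains each element independently with probability $p$. We write $\ell=\lceil\log_2n\rceil+1$.

**Definition 1 (Strict Order).** A strict order is an irreflexive and transitive relation. Its width is the largest number of pairwise incomparable elements.

**Definition 2 (Nested Relation).** A relation $R$ is *$w$-nested* if $V$ can be partitioned into sequences $C_1,\dots,C_w$, possibly empty, such that $R_b\supseteq R_{b'}$ whenever $b$ precedes $b'$ in the same sequence.

**Proposition 1.** *A strict order of width at most $w$ is $w$-nested. The complement of a $w$-nested relation is $w$-nested. There are at most $n^{4nw}$ $w$-nested relations on $V$.*

Our upper bound uses no other property of orders.

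### 2.2 Reasoning Module for Ranking the Rows

In this section and the next, fix a known set $E\subseteq V\times V$, a number $M\ge1$, and an integer $\Gamma\ge\Gamma_0\ln n$. Here $\Gamma_0$ is a sufficiently large absolute constant; in particular, $\Gamma\ge\max(480,\ell)$. For a threshold $\theta>0$, put
$$\rho=\frac{M}{nw+M},\qquad q=40\Gamma^3,\qquad \pi(\theta)=\frac{q^2\theta}{\rho},\qquad \lambda(\theta)=\Gamma^5\pi(\theta). \tag{1}$$

**Definition 3 (Prefix and Gain).** Let $\Sigma$ be a family of linear orders of the rows. A *$\Sigma$-prefix* of column $b$ is the empty set or an initial segment of $E_b$ under some order in $\Sigma$. Given $X\subseteq E$ and $\theta$, the *gain* of $\Sigma$ at $b$ is
$$g_b(\Sigma)=\max\{\,|X_b\cap L|-\theta|L| : L\text{ is a }\Sigma\text{-prefix of column }b\,\}.$$

A large gain means that $\Sigma$ gathers many elements of $X_b$ into a prefix where their density exceeds $\theta$.

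The module **Rank**$(X,\theta)$ requires $\lambda(\theta)\le1$. It draws independent samples $U_1,U_2$ of the columns at rates $\pi=\pi(\theta)$ and $\lambda=\lambda(\theta)$. It reads $X_b$ only for $b\in U_1\cup U_2$. For each $f\in\{1,2,4,\dots\}$ with $f\le n$, define
$$B_f=\{b:f\le|X_b|<2f\},\qquad P=U_1\cap B_f,\qquad s=\lfloor10\pi M/f\rfloor .$$
If $|P|>s$, this value of $f$ is skipped. Otherwise the module enumerates all *candidates*. A candidate consists of

- an assignment of a number in $\{1,\dots,w\}$ to each column of $P$, and
- sequences $Z_1,\dots,Z_w$ of arbitrary columns, of total length at most $s$.

A candidate defines $w$ orders of the rows. Let $x(a,i)$ be the number of columns $b\in P$ assigned to $i$ with $(a,b)\in X$. Read $Z_i$ from the start, and stop at the $q(1+x(a,i))$-th column $b$ with $(a,b)\in E$. The *depth* of $(a,i)$ is the position of this column in $Z_i$, or $\infty$ if there is no such column. The $i$-th order lists the rows by decreasing depth, with ties broken in a fixed way.

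For each $f$ that is not skipped, the module keeps a candidate whose orders maximize $\sum_{b\in U_2\cap B_f}g_b$. It returns the family $\Sigma$ of all orders of the kept candidates, so $|\Sigma|\le\ell w$.

**Proposition 2.** *Let $X\subseteq E$ with $|X|\le M$. Suppose that some $w$-nested relation $R$ satisfies $|R\cap E|\le M$ and $|X\cap R|\ge M/\Gamma^2$. Then, with probability at least $1/2$, the output of Rank satisfies $\sum_{b\in V}g_b(\Sigma)\ge M/\Gamma^4$.*

Informally, a candidate guesses how a few columns are arranged in the sequences of $R$. Since $R\cap E$ is small, a typical row can belong to only the first few of its pool neighbors in each sequence. The counts $x(a,i)$ detect the rows for which this fails. The guess is short, so a slightly larger sample is enough to select a useful one.

Describing a large set through a short sample is the idea behind graph containers (Kleitman and Winston, 1982) and sample compression (Littlestone and Warmuth, 1986).

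## 3 Pool-Based Search

Let $O\subseteq E$ be an unknown set of *marked* pairs. A query tells whether a pair of $E$ is marked. In Section 4, the marked pairs will be the mistakes of the current hypothesis.

### 3.1 Query Strategies

**Scanning one column.** The strategy **Scan**$(b,\Sigma,\theta)$ starts with an empty set $S_b$. For each order of $\Sigma$, it goes through the prefixes $L$ of $E_b$ whose length is a power of two or equals $|E_b|$, omitting empty ones. For each such $L$, it queries $\lceil24\Gamma/\theta\rceil$ independent uniform elements of $L$. If at least a $\theta/4$ fraction of them are marked and outside $S_b$, it queries all of $L$ and adds the marked elements to $S_b$. It returns $S_b$.

**Proposition 3.** *For $\theta\le1$, Scan makes $O((|\Sigma|\ell\Gamma+|O_b|)/\theta)$ expected queries. Except with probability $|\Sigma|\ell e^{-\Gamma}$, every $\Sigma$-prefix $L$ of column $b$ satisfies $|(O_b\setminus S_b)\cap L|\le\theta|L|$.*

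**Searching the whole pool.** The cost of scanning a column is proportional to $1/\theta$, while the fraction of columns read by Rank is proportional to $\theta$. We can therefore use an expensive scan on a few columns to train a cheaper scan, and then repeat.

> **Algorithm 1: Search$(E,M,\Gamma)$**
>
> Let $\theta_j=2^j/n$. Let $J$ be the largest $j\ge1$ with $\lambda(\theta_j)\le1$, or $0$ if there is none. Let $r=8\Gamma^4$.
>
> 1. Define $S^0=O$.
> 2. For $j=1,\dots,J$:
>    - Define $S^{j,0}=\varnothing$.
>    - For $k=1,\dots,r$:
>      - Compute $\Sigma_{j,k}=\mathrm{Rank}(S^{j-1}\setminus S^{j,k-1},\theta_j)$.
>      - For every $b$, define $S^{j,k}_b=S^{j,k-1}_b\cup\mathrm{Scan}(b,\Sigma_{j,k},\theta_j)$.
>    - Define $S^j=S^{j,r}$.
> 3. Evaluate all columns of $S^J$ and return $S^J$.

The word "define" makes no query. Each call to Scan has its own independent random bits, and it is executed only when its column is needed by Rank or by step 3. A column of $S^0$ is evaluated by querying it entirely. For $j\ge1$, evaluating a column of $S^j$ takes only the $r$ scans of level $j$, whose order families have already been computed.

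**Theorem 1.** *Search returns a set $S\subseteq O$ after $\Gamma^{O(1)}(nw+|O|)(nw+M)/M$ expected queries. Suppose that $|O|\le M$, and fix any $w$-nested relation $R$ with $|R\cap E|\le M$. Then, with probability at least $1-n^{-5}$,*
$$|(O\cap R)\setminus S|\le M/\Gamma .$$

The algorithm does not know $R$, and $O$ need not be close to $R\cap E$.

## 4 Active Learning of a Strict Order

### 4.1 Improving a Hypothesis

As in Ailon, Begleiter and Ezra (2014), we repeatedly estimate how other hypotheses compare with the current one and move to the best. Our estimate is one-sided. Mistakes of the current hypothesis that remain undiscovered can only make its competitors look worse. It is therefore enough to discover the mistakes that one optimal hypothesis would correct, and Theorem 1 does this.

Put $\delta=\varepsilon/84$, $d=4nw\ln n$ and $\Gamma=\lceil\max(\Gamma_0\ln n,4/\delta)\rceil$. Answers are stored, so no pair is queried twice. We assume $\mathcal D\ne\varnothing$.

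> **Algorithm 2: Learning from an arbitrary pool**
>
> Choose any $H\in\mathcal H$. Repeat the following $\ell$ times, then return $H$.
>
> 1. Query $\lceil72n^2\ln n/K\rceil$ independent uniform pairs of $\mathcal D$. Let $\hat e$ be $|\mathcal D|$ times the fraction on which $H$ errs. Put $\beta=2\hat e+2K$.
> 2. Put $p=\min\{1,12d/(\delta^2\beta)\}$ and $M=4p\beta$. Draw a sample $\mathcal D'$ of $\mathcal D$ at rate $p$, without querying it.
> 3. Call a pair marked if $H$ errs on it. Run Search$(\mathcal D'\setminus H,M,\Gamma)$ and Search$(\mathcal D'\cap H,M,\Gamma)$. Let $S$ be the union of the outputs.
> 4. Label $\mathcal D'$ according to $H$, and flip the labels on $S$. Replace $H$ by a member of $\mathcal H$ with the fewest disagreements with this labeling.

### 4.2 Bounds on the Number of Queries

**Theorem 2.** *Let $\mathcal H$ be a nonempty class of $w$-nested relations, for example of strict orders of width at most $w$. Let $0<\varepsilon\le1$ and $1\le K\le nw$. For every pool and every fixed oracle, Algorithm 2 makes*
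$$\frac{n^2w^2}{K}\cdot\mathrm{poly}(\log n,1/\varepsilon)$$
*expected queries, where the polynomial is absolute. With probability at least $1-1/n$, its output $H\in\mathcal H$ satisfies $\mathrm{err}(H)\le(1+\varepsilon)\mathrm{OPT}+K$.*

Total orders and interval orders are $1$-nested, and equivalence relations with at most $w$ classes are $w$-nested. Taking $K=nw$ gives the following cases.

**Corollary 2.1.** *Up to factors $\mathrm{poly}(\log n,1/\varepsilon)$ in the expected number of queries, each of the following is achieved with probability at least $1-1/n$.*

1. *In any known graph with an unknown, possibly cyclic orientation, $n$ queries give a ranking with at most $(1+\varepsilon)\mathrm{OPT}+n$ backward edges. Here OPT is the size of a minimum feedback arc set.*
2. *In any pool, $n$ queries give an interval order with error at most $(1+\varepsilon)\mathrm{OPT}+n$, where OPT ranges over interval orders of every width.*
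3. *In any pool of same-cluster questions, $nw$ queries give a clustering with at most $w$ clusters and error at most $(1+\varepsilon)\mathrm{OPT}+nw$, where OPT ranges over such clusterings.*

The additive term cannot be avoided, even if the oracle is always right.

**Theorem 3.** *Let $w^4\le K\le n^2/(120w^2)^2$. There is a pool with the following property. Suppose that, whenever the oracle follows a strict order of width at most $w$, a randomized algorithm labels the pool with at most $K$ errors with probability at least $2/3$. Then it makes $\Omega(n^2w^2/K)$ expected queries on some such order.*

**Corollary 3.1.** *Fix $\varepsilon$, and let $14400w^5\le n$ and $w^4\le K\le nw$. For the class of all strict orders of width at most $w$, the worst-case randomized query complexity of the Problem is $n^2w^2/K$, up to powers of $\log n$.*

## 5 Conclusion

For strict orders of width at most $w$, about $nw$ queries give a nearly optimal fit up to $nw$ additional errors, in every pool and for every fixed oracle. In the range of Corollary 3.1, the product of the number of queries and the additive error is $(nw)^2$ up to logarithmic factors.

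The algorithm is not practical: Rank and step 4 of Algorithm 2 use exhaustive search, and the polynomial in Theorem 2 has large degree. We do not settle two natural questions: (i) whether the same query bound is achievable in polynomial time when the answers are correct; (ii) whether $\tilde O(nw)$ correct answers suffice for exact recovery when the pool contains the transitive reduction.

## A Supplemental Material

We use the Chernoff bounds in the following form. Let $Y$ be a sum of independent variables with values in $[0,1]$, and let $0<\delta\le1$.

- If $\mathbb EY\le\mu$, then $\Pr[Y\ge2\mu]\le e^{-\mu/3}$ and $\Pr[|Y-\mathbb EY|>\delta\mu]\le2e^{-\delta^2\mu/3}$.
- If $\mathbb EY\ge\mu$, then $\Pr[Y\le\mu/2]\le e^{-\mu/8}$.

### A.1 Proof of Proposition 1

By Dilworth's theorem (1950), a strict order $G$ of width at most $w$ can be partitioned into at most $w$ chains. If $(b',b)\in G$, transitivity gives $G_b\supseteq G_{b'}$. Listing each chain from the top shows that $G$ is $w$-nested.

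Reversing all sequences proves the claim about complements.

A $w$-nested relation is determined by the sequence and position of each column, together with the length of the initial segment of each sequence that contains each row. This gives at most $(wn)^n(n+1)^{nw}\le n^{4nw}$ possibilities. ∎

### A.2 Proof of Proposition 2

Put $\eta=M/\Gamma^3$, so that $M/q=\eta/40$. There are at most $\ell\le\Gamma$ values of $f$. Hence, for one of them, the columns of $B=B_f$ contain at least $\eta$ pairs of $X\cap R$. Fix this $f$, and note that $|B|\le M/f$. The *value* of a candidate is $\sum_{b\in B}g_b$, computed for its $w$ orders.

**A good candidate exists.** Let $C_1,\dots,C_w$ be the sequences of $R$, restricted to $B$. The set $P$ is a sample of $B$ at rate $\pi$. For the analysis, draw a second, independent sample $P'$ of $B$ at the same rate. Assign each column of $P$ to the sequence containing it, and let $Z_i$ be the subsequence of $C_i$ formed by $P'$. This is a candidate whenever $|P|,|P'|\le s$. Depths and orders are defined by the same rule regardless of these size conditions.

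For $b\in C_i$, let $L_b$ consist of the rows $a\in E_b$ such that the depth of $(a,i)$ exceeds the number of columns of $Z_i$ that come strictly before $b$ in $C_i$. Then $L_b$ is a prefix under the $i$-th order. Equivalently, walk along the $E$-neighbors of $a$ in $C_i$, and stop after visiting $q(1+x(a,i))$ members of $P'$. Then $a\in L_b$ exactly when the walk visits $b$.

We first bound the total length of these prefixes. Given $P$, the expected length of the walk for $(a,i)$ is at most $q(1+x(a,i))/\pi$. Also $\mathbb E\sum_{a,i}x(a,i)\le\pi|X|\le M$. By (1),
$$\mathbb E\Big[\theta\sum_{b\in B}|L_b|\Big]\le\frac{\theta q(nw+M)}{\pi}=\frac Mq. \tag{2}$$

Call a pair $(a,b)\in X\cap R$ with $b\in B$ *lost* if $a\notin L_b$. Fix $(a,i)$. Let $m$ be the number of $b\in C_i$ with $(a,b)\in R\cap E$, and let $t$ be the number with $(a,b)\in X\cap R$.

By nestedness, these $m$ columns are the first $m$ $E$-neighbors of $a$ in $C_i$. The walk visits all of them unless at least $q(1+x(a,i))$ of them lie in $P'$. Given $P$, Markov's inequality bounds the probability of this exception by
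$$\frac{\pi m}{q(1+x(a,i))}.$$
The variable $x(a,i)$ is at least a binomial variable $Y$ with parameters $t$ and $\pi$, and
$$\mathbb E\frac1{1+Y}=\frac{1-(1-\pi)^{t+1}}{\pi(t+1)}\le\frac1{\pi(t+1)}.$$
So the expected number of lost pairs for $(a,i)$ is at most $tm/(q(t+1))\le m/q$. Summing over $(a,i)$ gives
$$\mathbb E[\text{number of lost pairs}]\le\frac{|R\cap E|}{q}\le\frac Mq. \tag{3}$$

By Markov's inequality, each of the following four events fails with probability at most $1/10$:

- $|P|\le s$;
- $|P'|\le s$;
- $\theta\sum_{b\in B}|L_b|\le\eta/4$;
- at most $\eta/4$ pairs are lost.

When all four hold, our candidate has value at least
$$\sum_{b\in B}\big(|X_b\cap L_b|-\theta|L_b|\big)\ge\eta-\eta/4-\eta/4=\eta/2.$$
Thus, with probability at least $3/5$ over $U_1$, the value $f$ is not skipped and some candidate has value at least $\eta/2$.

**The kept candidate is good.** Fix such a $U_1$. If $s=0$, there is only one candidate, and it is kept.

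Suppose $s\ge1$. There are at most $w^s(nw+1)^s\le n^{4s}$ candidates. For each of them, the score $\sum_{b\in U_2\cap B}g_b/(2f)$ is a sum of independent variables in $[0,1]$. Put
$$\mu=\frac{\lambda\eta}{16f}=\frac{\Gamma^2\pi M}{16f}\ge\frac{\Gamma^2s}{160}\ge3\Gamma s .$$
A candidate of value at least $\eta/2$ has expected score at least $4\mu$. Its score exceeds $2\mu$ except with probability $e^{-\mu/2}$. A candidate of value below $\eta/8$ has expected score below $\mu$. Its score reaches $2\mu$ with probability at most $e^{-\mu/3}$.

The kept candidate therefore has value at least $\eta/8$, except with probability $2n^{4s}e^{-\Gamma s}\le1/10$. Gains are nonnegative and cannot decrease when orders are added. Hence $\sum_bg_b(\Sigma)\ge\eta/8\ge M/\Gamma^4$ with probability at least $1/2$. ∎

### A.3 Proof of Proposition 3

Scan tests at most $|\Sigma|\ell$ prefixes. Consider one test, and let $\alpha$ be the current density of $O_b\setminus S_b$ in the tested prefix. By the Chernoff bounds, the prefix is queried entirely with probability at least $1-e^{-\Gamma}$ if $\alpha>\theta/2$, and with probability at most $e^{-\Gamma}$ if $\alpha<\theta/8$.

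The set $S_b$ only grows. So, except with the stated probability, every tested prefix ends with density at most $\theta/2$. Every nonempty $\Sigma$-prefix lies in a tested prefix at most twice as long, which proves the guarantee.

The samples cost $O(|\Sigma|\ell\Gamma/\theta)$ queries. Querying a prefix with $\alpha\ge\theta/8$ costs at most $8/\theta$ per new element of $S_b$, and so at most $8|O_b|/\theta$ in total. Each test with $\alpha<\theta/8$ adds at most $ne^{-\Gamma}\le1$ expected queries. ∎

### A.4 Proof of Theorem 1

Since $\theta\le\lambda(\theta)$, we have $J\le\ell$ and $\theta_j\le1$ for all $j\le J$. For the analysis, imagine that every scan is executed as soon as it is defined. All the sets $S^{j,k}$ are then determined on every column, and they are subsets of $O$. The samples drawn by a call to Rank are independent of everything defined before that call.

**Number of queries.** By Proposition 3, one scan of every column at level $j$ costs $O(\Gamma^3(nw+|O|)/\theta_j)$ in expectation. Evaluating all of $S^0$ costs at most $n^2=n/\theta_0$. Hence evaluating all columns of $S^{j-1}$ and $S^{j,k-1}$ would cost $O(\Gamma^7(nw+|O|)/\theta_j)$ in expectation.

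A call to Rank at level $j$ reads each column with probability at most $2\lambda(\theta_j)$, independently of the cost of that column. Since $\lambda(\theta)/\theta=1600\Gamma^{11}/\rho$, the call costs $\Gamma^{O(1)}(nw+|O|)/\rho$ in expectation. There are at most $\ell r=O(\Gamma^5)$ calls.

Finally, $\lambda(2\theta_J)>1$ gives $1/\theta_J=O(\Gamma^{11}/\rho)$. Step 3 therefore obeys a bound of the same form. Substituting the value of $\rho$ proves the query bound.

**Correctness.** The probability that any scan violates the guarantee of Proposition 3 is at most $\ell r\cdot n\cdot\ell^2w\cdot e^{-\Gamma}$.

Fix a level $j$, and put $X^k=S^{j-1}\setminus S^{j,k}$. These sets decrease with $k$, and $|X^0|\le|O|\le M$. Call round $k$ *successful* if
$$|X^{k-1}\cap R|<M/\Gamma^2\qquad\text{or}\qquad\sum_bg_b(\Sigma_{j,k})\ge M/\Gamma^4,$$
where the gains refer to $X^{k-1}$ and $\theta_j$.

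By Proposition 2, each round is successful with probability at least $1/2$, conditionally on the past. The number of successful rounds thus dominates a binomial variable of mean $4\Gamma^4$. It exceeds $2\Gamma^4$ except with probability $e^{-\Gamma}$.

For large $\Gamma_0$, the failure probabilities of all scans and all levels sum to at most $n^{-5}$. Assume that no failure occurs. Every $\Sigma_{j,k}$-prefix $L$ of column $b$ then satisfies $|X^k_b\cap L|\le\theta_j|L|$, and so
$$|X^{k-1}_b|-|X^k_b|\ge|X^{k-1}_b\cap L|-\theta_j|L| .$$
Maximizing over $L$ and summing over $b$ gives
$$|X^{k-1}|-|X^k|\ge\sum_bg_b(\Sigma_{j,k}).$$

If $|X^r\cap R|\ge M/\Gamma^2$, every successful round would therefore remove at least $M/\Gamma^4$ pairs. More than $2M$ pairs would be removed in total, which is impossible. Hence
$$|(S^{j-1}\setminus S^j)\cap R|<M/\Gamma^2 .$$
Since $S^0=O$, summing over the levels gives $|(O\cap R)\setminus S^J|\le\ell M/\Gamma^2\le M/\Gamma$. ∎

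### A.5 Proof of Theorem 2

Fix $G\in\mathcal H$ with $\mathrm{err}(G)=\mathrm{OPT}$. We analyze one iteration, which starts from $H$ and produces $H'$.

**Estimating the error.** The two-sided Chernoff bound gives $|\hat e-\mathrm{err}(H)|\le(\mathrm{err}(H)+K)/2$, except with probability $n^{-5}$. In that case,
$$\mathrm{err}(H)+K\le\beta\le3(\mathrm{err}(H)+K). \tag{4}$$

Let $\mathrm{err}'$ count errors on $\mathcal D'$. By Proposition 1, $|\mathcal H|\le e^d$. Except with probability $2e^{d-4d}\le n^{-5}$, every $F\in\mathcal H$ satisfies
$$|\mathrm{err}'(F)-p\,\mathrm{err}(F)|\le\delta p\max\{\mathrm{err}(F),\beta\}. \tag{5}$$
This is trivial when $p=1$, and follows from the two-sided Chernoff bound otherwise. Assume (4) and (5).

**Applying Search.** Let $O$ be the set of mistakes of $H$ on $\mathcal D'$. Let $\Delta(F)$ be the set of pairs of $\mathcal D'$ on which $F$ and $H$ differ. Then
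$$|O|\le(1+\delta)p\beta\le M,\qquad|\Delta(G)|\le\mathrm{err}'(H)+\mathrm{err}'(G)\le2(1+\delta)p\beta\le M .$$

Apply Theorem 1 to $E=\mathcal D'\setminus H$ with $R=G$, and to $E=\mathcal D'\cap H$ with $R$ the complement of $G$. In both cases $R$ is $w$-nested and $R\cap E=\Delta(G)\cap E$. Let $Z=O\setminus S$ be the set of undiscovered mistakes. Except with probability $2n^{-5}$,
$$|Z\cap\Delta(G)|\le2M/\Gamma\le2\delta p\beta . \tag{6}$$

**Comparing hypotheses.** The labeling in step 4 differs from $W$ exactly on $Z$, where it agrees with $H$. The number of its disagreements with any $F$ is therefore
$$\mathrm{err}'(F)+2|Z\cap\Delta(F)|-|Z| .$$
Since $H'$ minimizes this quantity, (5) and (6) give
$$\mathrm{err}'(H')\le\mathrm{err}'(G)+2|Z\cap\Delta(G)|\le p(\mathrm{OPT}+5\delta\beta).$$
Applying (5) to $H'$ yields
$$\mathrm{err}(H')-\delta\max\{\mathrm{err}(H'),\beta\}\le\mathrm{OPT}+5\delta\beta.$$
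As $\mathrm{OPT}\le\beta$ and $\delta\le1/84$, this forces $\mathrm{err}(H')\le2\beta$. By (4),
$$\mathrm{err}(H')\le\mathrm{OPT}+7\delta\beta\le\mathrm{OPT}+\frac\varepsilon4\big(\mathrm{err}(H)+K\big).$$

This holds in all $\ell$ iterations, except with probability $4\ell n^{-5}\le1/n$. The final error is then at most
$$\frac{\mathrm{OPT}+\varepsilon K/4}{1-\varepsilon/4}+4^{-\ell}n^2\le(1+\varepsilon)\mathrm{OPT}+\frac K3+\frac14\le(1+\varepsilon)\mathrm{OPT}+K .$$

**Number of queries.** Step 1 costs $O(n^2\log n/K)$. Since $\beta\ge K$ and $K\le nw\le d$, we have $4K\le M\le48d/\delta^2$. Given (4), we also have $\mathbb E|O|\le M$. By Theorem 1, step 3 then costs
$$\Gamma^{O(1)}\frac{(nw+M)^2}{M}\le\Gamma^{O(1)}\Big(\frac{n^2w^2}{K}+\frac d{\delta^2}\Big)\le\Gamma^{O(1)}\frac{n^2w^2}{K}$$
in expectation, where the last step uses $K\le nw$. If (4) fails, at most $n^2$ queries are made, which adds $O(1)$ to the expectation. There are $\ell$ iterations and $\Gamma=O(\log n+1/\varepsilon)$, which completes the proof. ∎

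### A.6 Proof of Theorem 3

Put $t=\lceil\sqrt{5K}/w^2\rceil$ and $g=\lfloor n/(5w^3t)\rfloor$. Since $K\ge w^4$, we have $t\le4\sqrt K/w^2$. The upper bound on $K$ then gives
$$g\ge6w,\qquad g\ge\frac n{40w\sqrt K}. \tag{7}$$

**The pool.** We use directions in convex position, a standard way of packing induced matchings in the manner of Ruzsa and Szemerédi (1978). Write $[m]=\{1,\dots,m\}$.

Take a *row site* for each $x\in[w]\times[w^2]$ and a separate *column site* for each $z\in[2w]\times[2w^2]$. Give each of these $5w^3$ sites $g$ disjoint groups of $t$ elements.

For a row site $x$ and $j\in[w]$, *block* $(x,j)$ consists of all pairs from an element at $x$ to an element at the column site $x+(j,j^2)$. The pool is the union of these $N=w^4$ disjoint blocks. Each block splits into $g^2$ *cells*, one for each pair of groups.

**The hidden order.** Independently at each site, assign the colors $1,\dots,w$ to $w$ distinct groups, uniformly at random. An element of color $i$ has height $x_2-2ix_1-i^2$ at a row site $x$, and height $z_2-2iz_1$ at a column site $z$.

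Arrange the elements of color $i$ in a chain by decreasing height, with row elements before column elements of equal height. Put the uncolored column elements at the start of chain 1, and all other uncolored elements at its end. Let $(u,v)\in G$ exactly when $u$ precedes $v$ in the same chain. This is a strict order of width at most $w$.

A pool pair is negative unless its two elements have the same color $i$. If such a pair lies in block $(x,j)$, its column height minus its row height equals $(j-i)^2$. It is therefore positive exactly when $j=i$. Each block thus has exactly one positive cell.

**Cost of a block.** Call a block *cheaply solved* if the algorithm makes fewer than $g^2/32$ queries in it and mislabels fewer than $t^2$ of its pairs.

Fix a block $(x,j)$. Condition on the algorithm's random bits and on all color choices except those of color $j$ at the two sites of this block. The labels outside the block are now fixed. The positive cell is uniform over $(g-w+1)^2\ge g^2/4$ possibilities.

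Consider the reference run in which every query in this block is answered $-1$. The actual run agrees with it until the positive cell is queried. The first $\lfloor g^2/32\rfloor$ queries that the reference run makes in the block touch at most $g^2/32$ cells.

Suppose that the positive cell is not among them and that the block is cheaply solved. Then the two runs coincide and have the same output. A single output has fewer than $t^2$ errors in the block for at most one position of the positive cell. By (7), the block is therefore cheaply solved with probability at most
$$\frac{g^2/32+1}{g^2/4}\le\frac18+\frac19<\frac14 .$$

**Summing over blocks.** By Markov's inequality, fewer than $N/2$ blocks are cheaply solved with probability at least $1/2$. Since $Nt^2\ge5K$, an output with at most $K$ errors has fewer than $N/4$ blocks with $t^2$ or more errors.

With probability at least $1/6$, both events occur. More than $N/4$ blocks then receive at least $g^2/32$ queries each. By (7), the expected number of queries is at least
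$$\frac{Ng^2}{768}=\Omega\!\left(\frac{n^2w^2}{K}\right).$$
Some order in the support of the distribution attains this bound. ∎

### A.7 Proof of Corollary 3.1

The condition $14400w^5\le n$ gives $nw\le n^2/(120w^2)^2$, so Theorems 2 and 3 both apply. The instances of Theorem 3 have $\mathrm{OPT}=0$, so a solution of the Problem has at most $K$ errors on them. ∎
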